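# Learning Causal Effects via a Single Convex Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Tian and Bareinboim proved that every identifiable causal effect is a conditional of a reweighted observational distribution. Their weights are built recursively, each round being fitted to data reweighted in earlier rounds. We show that the recursion can be replaced by one unweighted convex problem. We give a sound and complete polynomial-time algorithm that turns a causal graph and a query into a loss, which charges each observation the largest of several sums of ordinary log-losses. The unique minimizer of its risk yields the weights, and its excess risk bounds their error. Variables may be discrete or continuous. Under boundedness and overlap conditions, we obtain learning guarantees that include the cost of estimating the weights. Finally, for discrete and for linear Gaussian models, a query-independent version of the convex problem returns, with high probability, exactly the global maximum likelihood estimate of the nested Markov model, although that likelihood can be multimodal.

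## 1 Introduction

Estimating the effect of an intervention from observational data involves two tasks. The first is to decide whether the causal graph and the observed distribution determine the effect. Complete algorithms exist for it [2, 3, 4]. The second is to turn their output into something that can be fitted to a finite sample.

Jung, Tian and Bareinboim [1] connected the two through *weighted empirical risk minimization* (WERM). Their main theorem states that $P(y\mid do(x))$ is identifiable if and only if their algorithm wID writes it as a conditional $P^{\mathcal W}(y\mid r)$ of a weighted distribution. The weight $\mathcal W$ is itself made of conditionals of other weighted distributions, so it is estimated by alternating regression and resampling. Their learning guarantee, of order $m^{-1/4}$ for $m$ samples, concerns an objective that contains the true weight.

For back-door and sequential back-door problems, weights can be obtained by convex optimization [5, 6]. For general graphs, later work has followed two routes.

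The first route keeps the recursive structure of identification. It includes nested inverse probability weighting [7], double machine learning [8] and sequentially trained generative models [9].

The second route fits one model to the whole graph, either a latent-variable model [10] or the *nested Markov model* [11, 12]. This makes use of the equality constraints of the graph, whose value for efficiency has been studied recently [13, 14, 15]. The fitting problem is nonconvex, however. The standard likelihood algorithms are local [16, 17], and the Gaussian likelihood can have several modes with only four variables [18].

We show that one convex risk suffices for every identifiable effect. The idea is visible in the running example of [1].

**Example 1.** Consider $W\to R\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Take seven conditional density models and define

$$
\ell=-\log\pi_0(r|w)+\max\left\{\begin{array}{l}-\log\big[\pi_1(w)\,\pi_2(x|w,r)\,\pi_3(y|w,r,x)\big],\\[2pt]-\log\big[\pi_4(x|r)\,\pi_5(y|x)\,\pi_6(w|r,x,y)\big]\end{array}\right\}.\tag{1}
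$$

This loss is jointly convex in the logits of the seven models. Since $\pi_0\pi_1\pi_2\pi_3$ is a density, the risk is at least the entropy of $P$. Equality requires the first bracket to equal $P(w,x,y\mid do(r))$ and the second bracket to be at least as large everywhere. Both brackets sum to one over $(w,x,y)$, so they must coincide. Summing out $w$ then gives

$$\pi_5(y|x)=P(y\mid do(x)).$$

The maximum matters. With an average in its place, $\pi_5$ would be the confounded conditional $P(y\mid x)$. $\square$

We extend this construction to all graphs. Our contributions are the following.

1. We strengthen the main theorem of [1]. An effect is identifiable if and only if our algorithm returns a convex loss of polynomial size whose risk minimizer gives the weight. The excess risk controls the error of the weight (Theorem 1).
2. We prove a guarantee for WERM with learned weights. For well-specified parametric predictors the rate is $\tilde O(m^{-1/2})$, and $\tilde O(m^{-1})$ for squared loss (Theorem 2).
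3. We prove that the convex problem computes the global nested Markov maximum likelihood estimate exactly, with high probability, for discrete and for Gaussian variables (Theorems 3 and 4).

To our knowledge, neither such a loss nor such a convex formulation of maximum likelihood was known for general graphs. Root-$m$ estimation [8] and the efficiency of maximum likelihood [12, 15] are known and are not claimed here.

We also borrow several ideas. Sub-normalized factors were used to convexify margin training of Bayesian networks in [19]. Order-agnostic density models average log-losses over orderings [20]. High-probability convexity was established for linear Gaussian covariance models, by a different argument, in [21]. Our exactness proofs follow the exact-penalty principle [22] and adapt the parametrizations of [12, 23]. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** The causal graph $G$ is an acyclic directed mixed graph on $V=\{1,\dots,n\}$, numbered in topological order. For $A\subseteq V$:

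- $Pa(A)$ is $A$ together with its parents;
- $A^{\le i}$ and $A^{<i}$ are the initial segments of $A$;
- a *sink* of $A$ is a member with no child in $A$;
- $\mathcal C(A)$ is the set of C-components of $A$, that is, the connected components of the bidirected part of $G_A$.

We call $A$ *connected* if it has one C-component.

**Structural causal models.** Variable $V_i$ has a density $p_i(v_i\mid pa_i,u_i)$ with respect to a $\sigma$-finite measure $\mu_i$, given its observed and latent parents. The latent variables are independent, and two observed variables share one only if a bidirected edge joins them.

The C-factor $Q[A]=\mathbb E_U\prod_{i\in A}p_i$ is a function of $v_{Pa(A)}$. We assume that $P=Q[V]$ is positive, which makes every $Q[A]$ positive. Statements about densities hold almost everywhere. By [2], $Q[\emptyset]=1$ and

$$
Q[A]=\prod_{S\in\mathcal C(A)}Q[S],\qquad \int Q[A]\,d\mu_s=Q[A\setminus s]\quad\text{for every sink }s\text{ of }A.\tag{2}
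$$

**Causal effect identification.** Let $D$ be the set of ancestors of $Y$ in $G_{V\setminus X}$, including $Y$. Write $\mathcal C(D)=\{D_1,\dots,D_K\}$ and $R=V\setminus D$. We use two known facts.

- $P(y\mid do(x))=\int Q[D]\,d\mu_{D\setminus Y}$ [2].
- If some $D_j$ is a proper subset of a connected set all of whose sinks lie in $D_j$, then the effect is not identifiable [3, 4].

**Weighted distributions.** For a positive weight $\mathcal W$ of mean one, put $P^{\mathcal W}=\mathcal WP$. Fix any positive reference density $\nu$ on $V$, and let

$$\mathbb Q_A(v)=Q[A](v)\,\nu(v_{V\setminus A}).$$

This is the law obtained by setting the variables outside $A$ at random according to $\nu$. In particular $\mathbb Q_V=P$.

## 3 Representing Causal Weights as Minimizers of a Convex Risk

Each branch of (1) removes the variables of a C-component in some order. The following definition records a collection of such orders compactly.

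**Definition 1 (Scheme).** A *step* is a pair $(S,s)$, where $S$ is connected and $s$ is a sink of $S$. The *nodes* of a set $\mathcal E$ of steps are the sets $S$ occurring in it. We call $\mathcal E$ a *scheme* if:

1. $(S,\max S)\in\mathcal E$ for every node $S$;
2. the nodes are exactly the C-components of $V$ and of the sets $S\setminus s$ with $(S,s)\in\mathcal E$.

A set is *covered* if all its C-components are nodes.

Initial segments of covered sets are covered. The *full scheme* uses every sink of every node, and its nodes are the intrinsic sets of [11]. It has at most $n2^c$ steps, where $c$ is the size of the largest C-component.

**Definition 2 (Elimination loss).** A *predictor* $\pi$ assigns to each step a positive conditional density $\pi_{S,s}$ of $V_s$ given the variables in $Pa(S)\setminus s$. For nodes $S$ and covered sets $A$, define

$$
q_\emptyset=1,\qquad q_A=\prod_{S\in\mathcal C(A)}q_S,\qquad q_S=\min_{s:\,(S,s)\in\mathcal E}\pi_{S,s}\,q_{S\setminus s}.\tag{3}
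$$

The loss and the weight of $\pi$ are

$$
\ell(\pi;v)=-\log q_V(v),\qquad \mathcal W_\pi(v)=\frac{q_D(v)\,\nu(r)}{q_V(v)}.
$$

We call $\pi$ *coherent* if every step attains the minimum in (3) at every point.

An *elimination tree* $T$ starts from the C-components of $V$ and chooses one step at each node it reaches. It has exactly $n$ steps. Unfolding (3) gives

$$
\ell=\max_T\ell_T,\qquad \ell_T=-\sum_{(S,s)\in T}\log\pi_{S,s}.\tag{4}
$$

There may be exponentially many trees, but (3) computes the maximum with one evaluation of each conditional. If we write $\pi_{S,s}=e^{g_{S,s}}/\int e^{g_{S,s}}d\mu_s$ in terms of *scores* $g_{S,s}$, every integral in the loss is over a single variable.

By (2), the predictor $\pi^*_{S,s}=Q[S]/Q[S\setminus s]$ is coherent and has $q_A=Q[A]$. The excess risk of $\pi$ over $\pi^*$ is

$$\Delta(\pi)=\mathbb E_P\log(P/q_V).$$

The next lemma transfers this observable quantity to interventional distributions. Its main use is with $z_{S,s}=\log(\pi^*_{S,s}/\pi_{S,s})$, for which $z_A=\log(Q[A]/q_A)$ and $\Delta_V=\Delta(\pi)$.

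**Lemma 1 (Propagation of excess risk).** *For each step, let $z_{S,s}$ be a real function of $v_{Pa(S)}$ with $\int z_{S,s}\pi^*_{S,s}d\mu_s\ge0$. Assume that $\int z^-_{S,s}\pi^*_{S,s}d\mu_s$ is integrable under every $\mathbb Q_A$, where $z^-$ is the negative part. Define*

$$
z_A=\sum_{S\in\mathcal C(A)}z_S,\qquad z_S=\max_{s:\,(S,s)\in\mathcal E}(z_{S,s}+z_{S\setminus s}),\qquad \Delta_A=\mathbb E_{\mathbb Q_A}z_A .
$$

*(a) Each node $F$ has a function $k_F\ge0$ of $v_{Pa(F)}$ such that $\Delta_A=\sum_{F\in\mathcal C(A)}\mathbb E_{\mathbb Q_A}k_F$ for all covered $A$.*

*(b) For every step,*

$$\Delta_S=\Delta_{S\setminus s}+\mathbb E_{\mathbb Q_S}z_{S,s}+\mathbb E_{\mathbb Q_S}[z_S-z_{S,s}-z_{S\setminus s}],$$

*and the three terms on the right are nonnegative.*

*(c) If $\Delta_V=0$, these three terms vanish for every step.*

To make the transfer quantitative we need a measure of overlap. Let $\gamma_F(A,A')$ be the essential supremum of the ratio of the $Pa(F)$-marginal of $\mathbb Q_{A'}$ to that of $\mathbb Q_A$.

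A *path* to $D_j$ is a sequence of nodes $S_1,\dots,S_t=D_j$ with $S_l\in\mathcal C(A_{l-1})$. Here $A_0=V$, and $A_l=S_l\setminus s_l$ for some step $(S_l,s_l)\in\mathcal E$. Put

$$
\kappa=\sum_{j=1}^K\ \min_{\text{paths to }D_j}\ \gamma_{D_j}(A_{t-1},D)\prod_{l<t}\gamma_{S_l}(A_{l-1},S_l).
$$

In Example 1 with discrete $R$ and $X$, we have $\kappa\le[\inf P(r|w)\cdot\inf P(x|do(r))]^{-1}$, whatever the dimension of $W$.

**Algorithm 1: cID$(x,y,G)$**

1. Compute $D_1,\dots,D_K$. Set $\mathcal E=\emptyset$ and $\mathcal A=\{V\}$.
2. For each $j$, let $S$ be the C-component of $V$ containing $D_j$. While $S\ne D_j$:
   - if all sinks of $S$ lie in $D_j$, return FAIL;
   - otherwise choose a sink $s\notin D_j$, add $(S,s)$ to $\mathcal E$, and add $S\setminus s$ to $\mathcal A$;
   - replace $S$ by the C-component of $S\setminus s$ containing $D_j$.
3. For each $A\in\mathcal A$ and $i\in A$, add $(S,i)$ to $\mathcal E$, where $S$ is the C-component of $A^{\le i}$ containing $i$.
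4. Return $\mathcal E$ and its loss $\ell$.

**Theorem 1 (Convex soundness and completeness).** *Algorithm 1 runs in polynomial time and fails if and only if $P(y\mid do(x))$ is not identifiable. Otherwise it returns a scheme that covers $D$ and has at most $2Kn^2$ steps. For every scheme covering $D$ and every positive model of $G$, the following hold.*

*(i) The loss $\ell$ is jointly convex in the scores.*

*(ii) $\Delta(\pi)\ge0$, with equality only for $\pi=\pi^*$. The weight $\mathcal W^*=\mathcal W_{\pi^*}$ satisfies*

$$P(y\mid do(x))=P^{\mathcal W^*}(y\mid r).$$

*(iii) If $\kappa<\infty$, every predictor satisfies $\mathbb E_{\mathbb Q_D}\log(Q[D]/q_D)\le\kappa\Delta(\pi)$. If also $\mathcal W^*\le B$, then*

$$
\mathbb E_P\Big(\sqrt{\min(\mathcal W_\pi,B)}-\sqrt{\mathcal W^*}\Big)^2\le2(B+\kappa)\,\Delta(\pi).\tag{5}
$$

The theorem contains the representation result of [1]. When $V$ consists of ancestors of $Y$ and $\nu=P$, the weight $\mathcal W^*$ is the one on line 8 of wID. The theorem adds that this weight is determined by an explicit convex risk on the original data, and that approximate minimizers give approximate weights.

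The loss involves neither $\nu$ nor a choice of path. One fit therefore satisfies (iii) for every reference density, and with the best path available in the scheme.

## 4 Learning Causal Effects via Convex Empirical Risk Minimization

### 4.1 Learning with Estimated Weights

Let $\Pi$ be a class of predictors, $\mathcal H$ a class of hypotheses, and $L(h(r),y)\in[0,1]$ a prediction loss. As in [1], the target is a minimizer $h^*\in\mathcal H$ of the weighted risk $\mathcal R(h)=\mathbb E_P[\mathcal W^*L(h(R),Y)]$. We use two independent samples of size $m$. The user supplies $\nu$, which may be fitted on the first sample.

**Algorithm 2: convex WERM-ID**

1. Run Algorithm 1 to obtain $\ell$.
2. On the first sample, find $\hat\pi\in\Pi$ that minimizes the average of $\ell$ to within $1/m$.
3. Set $\widehat{\mathcal W}=\min(\mathcal W_{\hat\pi},B)$.
4. On the second sample, find $\hat h\in\mathcal H$ that minimizes the average of $\widehat{\mathcal W}L$ to within $1/m$.

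**Theorem 2 (Learning guarantee).** *Assume $\mathcal W^*\le B$, $\kappa<\infty$, and $|\log(P/q_V)|\le M$ for all $\pi\in\Pi$, where $M\ge1$. Assume that the loss classes of $\Pi$ and $\mathcal H$ contain $1/m$-nets in supremum norm of sizes at most $e^{N_\Pi}$ and $e^{N_{\mathcal H}}$. For $\delta\in(0,1)$ put $t=\log(4/\delta)$ and*

$$
\rho=(B+\kappa)\Big(\inf_{\pi\in\Pi}\Delta(\pi)+\frac{M(N_\Pi+t)}m\Big)+\frac{B(N_{\mathcal H}+t)}m .
$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$\mathcal R(\hat h)-\mathcal R(h^*)\le C\sqrt\rho .$$

*The bound improves to $C\rho$ if $L$ is squared loss, outcomes and hypotheses take values in $[0,1]$, and $\mathcal H$ is convex or contains $\mathbb E[Y\mid do(x)]$.*

For instance, take finite measures $\mu_i$ and linear scores $g_{S,s}=\langle\theta,\phi_{S,s}(v_{Pa(S)})\rangle$, with $\theta\in\mathbb R^p$, $\|\theta\|\le\Lambda$ and $\|\phi_{S,s}\|\le1$. By (4), the loss is convex and $2n$-Lipschitz in $\theta$, so $N_\Pi\le p\log(1+4n\Lambda m)$. If $\pi^*\in\Pi$, we may take $M=\max(1,4n\Lambda)$. For parametric $\mathcal H$ this gives $\rho=O(\log m/m)$.

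Projected subgradient descent completes line 2 in $O((n\Lambda m)^2)$ iterations. For finite domains, each iteration takes time polynomial in $n$, $m$, $p$ and the size of the largest single domain, given the features.

### 4.2 Exact Maximum Likelihood

We now use the full scheme, which serves all identifiable queries at once. In its recursive-factorization form [12], the nested Markov model $\mathcal N(G)$ consists of the densities $Q'[V]$ arising from nonnegative factors $Q'[S](v_{Pa(S)})$, indexed by intrinsic sets, that satisfy (2). Equivalently, it consists of the functions $q_V$ of coherent predictors, with zeros allowed.

On coherent predictors, $\ell$ is the negative log-likelihood. This gives a certificate that is valid for any data set: *if a minimizer of the empirical risk is coherent, then it is a global maximum likelihood estimate.* Coherence is a nonconvex condition and we never impose it. The next two theorems show that it nevertheless holds exactly.

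For finite domains, let $k=\max_{S\in\mathcal C(V)}|Pa(S)|$. Choose $\alpha\in(0,1/2]$ such that all domains have at most $1/\alpha$ values and

$$
Q[F]\ge\alpha^{|F|}\ \text{ for intrinsic }F,\qquad P(v_{Pa(S)})\ge\alpha^k\ \text{ for }S\in\mathcal C(V).
$$

Every positive finite model admits such an $\alpha$. It suffices that every mechanism gives every value probability at least $\alpha$.

**Theorem 3 (Exactness for discrete variables).** *Minimize the empirical elimination loss of the full scheme over all conditional probability tables. If*

$$m\ge7500\,\alpha^{-17k}\log(2n\alpha^{-k}/\delta),$$

*then with probability at least $1-\delta$ every minimizer is positive and coherent. Its $q_V$ maximizes the likelihood over $\mathcal N(G)$.*

The threshold is logarithmic in the number of variables. We have not optimized the exponent.

The positive part of $\mathcal N(G)$ is a curved exponential family [12]. Standard likelihood theory therefore applies: for every identifiable effect, $\sum_{v_{D\setminus Y}}q_D$ is asymptotically normal and efficient in $\mathcal N(G)$.

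For continuous variables, use the Gaussian predictors

$$
\pi_{S,s}\propto\lambda\exp\Big(-\tfrac12\big(\lambda v_s-b^\top v_{Pa(S)\setminus s}-c\big)^2\Big),\qquad\lambda>0,\tag{6}
$$

with a separate block $(\lambda,b,c)$ for each step. By (4), the loss is convex in these parameters.

**Theorem 4 (Exactness for Gaussian variables).** *Let $P$ come from a linear Gaussian model of $G$. Minimize the empirical elimination loss of the full scheme over the predictors (6). With probability tending to one, a minimizer exists and every minimizer is coherent. Its $q_V$ maximizes the likelihood over the Gaussian members of $\mathcal N(G)$.*

## 5 Examples

Below, $\langle a\mid b\rangle$ denotes the log-loss of a separate conditional model for $a$ given $b$.

**Example 2 (Front door).** For $X\to Z\to Y$ with $X\leftrightarrow Y$, Algorithm 1 returns

$$
\ell=\langle z|x\rangle+\max\big\{\langle x\rangle+\langle y|x,z\rangle,\ \ \langle y|z\rangle+\langle x|z,y\rangle\big\}.
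$$

At the population optimum, the model for $y$ given $z$ equals $P(y\mid do(z))$. Multiplying it by the model for $z$ given $x$ yields $P(z,y\mid do(x))$. $\square$

**Example 3 (Seemingly unrelated regressions).** Consider $X_1\to Y_1\leftrightarrow Y_2\leftarrow X_2$ with $X_1\to X_2$. The part of the full loss that involves the outcomes is

$$
\max\big\{\langle y_1|x_1\rangle+\langle y_2|y_1,x_1,x_2\rangle,\ \ \langle y_2|x_2\rangle+\langle y_1|y_2,x_1,x_2\rangle\big\}.
$$

The Gaussian likelihood of these regressions can be multimodal [18]. By Theorem 4, minimizing this convex loss finds and certifies the global maximum with probability tending to one. $\square$

## 6 Conclusion

The weights of every identifiable causal effect can be learned by one convex, unweighted risk minimization. With the full scheme, the same construction also computes nested Markov maximum likelihood estimates with high probability.

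The results have limits. The method fits conditionals for all variables, which is more modelling than a single propensity score needs. Theorem 2 is not doubly robust, and because of the maximum its approximation term can be first order in the error of the scores. Exactness is proved for the full scheme, whose size can be exponential in the largest C-component, and only for large samples. We report no experiments.

## Appendix: Proofs

### A.1 Background Results

By (3), $\int q_S\,d\mu_s\le q_{S\setminus s}$ for every step. Integrating out the last vertex repeatedly gives

$$\int q_A\,d\mu_A\le1\quad\text{for every covered }A,\tag{7}$$

with equality for coherent predictors.

Let $\varphi(u)=e^{-u}-1+u\ge0$. Then

$$u^2\le(2+|u|)\,\varphi(u),\qquad |u|\le\varphi(u)+\sqrt{2\varphi(u)}.\tag{8}$$

For $u<0$, the first inequality follows from $\varphi(u)\ge u^2/2$. For $u\ge0$, the difference of its two sides is $(2+u)e^{-u}-2+u$, which vanishes at $0$ and is nondecreasing. Solving the first inequality for $|u|$ gives the second.

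If $p$ is a density and $\int q\le1$, then

$$
\mathbb E_p\,\varphi\Big(\log\frac pq\Big)\le\mathbb E_p\log\frac pq,\qquad \int(\sqrt p-\sqrt q)^2\le\mathbb E_p\log\frac pq .\tag{9}
$$

The first is immediate. The second follows from $\log(p/q)\ge2(1-\sqrt{q/p})$.

### A.2 Proof of Lemma 1

(a) For a node $F$, write $z_F=\sum_{i\in F}w_i$ with $w_i=z_{F^{\le i}}-z_{F^{<i}}$. Let $S_i$ be the C-component of $F^{\le i}$ containing $i$. Then $(S_i,i)\in\mathcal E$ and

$$w_i=z_{S_i}-z_{S_i\setminus i}\ge z_{S_i,i}.$$

Suppose $F\in\mathcal C(A)$. Under $\mathbb Q_A$, the conditional density of $V_i$ given the variables in $(V\setminus A)\cup A^{<i}$ is $Q[A^{\le i}]/Q[A^{<i}]$. By (2) this equals $\pi^*_{S_i,i}$. The conditioning set contains $Pa(S_i)\setminus i$. Hence (a) holds with

$$k_F=\sum_{i\in F}\int w_i\,\pi^*_{S_i,i}\,d\mu_i\ge0 .$$

The integrability assumption makes all these expectations well defined in $[0,\infty]$.

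(b) The laws $\mathbb Q_S$ and $\mathbb Q_{S\setminus s}$ have the same marginal on $V\setminus s$, and $z_{S\setminus s}$ does not involve $v_s$. So $\mathbb E_{\mathbb Q_S}z_{S\setminus s}=\Delta_{S\setminus s}$, which gives the identity.

The first term is nonnegative by (a). The second is nonnegative because $\pi^*_{S,s}$ is the conditional density of $V_s$ given all other variables under $\mathbb Q_S$. The third has a nonnegative integrand.

(c) The laws $\mathbb Q_A$ are mutually absolutely continuous. By (a), $\Delta_A=0$ therefore implies $\Delta_F=0$ for all $F\in\mathcal C(A)$. By (b), $\Delta_S=0$ implies $\Delta_{S\setminus s}=0$. Every node is reached from $V$ by these two moves, so $\Delta_S=0$ for all nodes. Now apply (b). $\square$

### A.3 Proof of Theorem 1

**The algorithm.** Line 2 makes at most $K(n-1)$ deletions, so $|\mathcal A|\le Kn$ and $|\mathcal E|\le2Kn^2$. The running time is polynomial. If the algorithm fails, the effect is not identifiable, by the second fact in Section 2.

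Otherwise, the nodes are the C-components of the initial segments of members of $\mathcal A$, and line 3 adds $(S,\max S)$ for each of them. For every step $(S,s)$, the C-components of $S\setminus s$ are again of this form.

Conversely, consider a C-component of an initial segment of $A\in\mathcal A$. Either it is a C-component of $A$, which is $V$ or a set $S\setminus s$ from line 2. Or it first merges with a later vertex $i$, and then it is a C-component of $S\setminus i$ for a step $(S,i)$ from line 3.

Thus $\mathcal E$ is a scheme, and each $D_j$ is a node. Identifiability then follows from (ii), since the minimizer of the risk is determined by $P$.

**(i)** Each term $-\log\pi_{S,s}=-g_{S,s}+\log\int e^{g_{S,s}}d\mu_s$ is convex by Hölder's inequality. The sums and the maximum in (4) preserve convexity.

**(ii)** Put $z_{S,s}=\log(\pi^*_{S,s}/\pi_{S,s})$. Its integral against $\pi^*_{S,s}$ is a Kullback–Leibler divergence, and that of its negative part is at most one. So Lemma 1 applies. Induction on (3) gives $z_A=\log(Q[A]/q_A)$.

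By (a), $\Delta(\pi)\ge0$. If $\Delta(\pi)=0$, then (c) gives $\mathbb E_{\mathbb Q_S}z_{S,s}=0$ for every step, so $\pi=\pi^*$.

Finally, $\mathcal W^*P=Q[D]\,\nu(r)=\mathbb Q_D$. Its conditional density on $D$ given $r$ is $Q[D]$, whose $Y$-marginal is $P(y\mid do(x))$.

**(iii)** By Lemma 1, for $F\in\mathcal C(A)$, any set $A'$, and any step $(S,s)$,

$$
\mathbb E_{\mathbb Q_{A'}}k_F\le\gamma_F(A,A')\,\Delta_A,\qquad \Delta_F=\mathbb E_{\mathbb Q_F}k_F,\qquad\Delta_{S\setminus s}\le\Delta_S.\tag{10}
$$

Apply (10) along the best path to each $D_j$, taking $A'=S_l$ at intermediate nodes and $A'=D$ at the last. Summing over $j$ gives $\Delta_D\le\kappa\Delta(\pi)$.

For (5), put

$$f=\sqrt{q_D\nu(r)},\quad f^*=\sqrt{\mathbb Q_D},\quad g=\sqrt{q_V},\quad g^*=\sqrt P,\quad w=\min(f/g,\sqrt B).$$

If $wg^*\ge f^*$, then $wg\le f$ gives $wg^*-f^*\le(f-f^*)+w(g^*-g)$. Otherwise $w<f^*/g^*\le\sqrt B$, so $wg=f$ and $f^*-wg^*=(f^*-f)+w(g-g^*)$. In both cases,

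$$|wg^*-f^*|\le|f-f^*|+\sqrt B\,|g-g^*| .$$

Square and integrate. By (7) and (9), the left side of (5) is at most $2\Delta_D+2B\Delta(\pi)$. $\square$

### A.4 Proof of Theorem 2

Write $\hat{\mathbb E}$ for a sample average and $C$ for absolute constants that may change from line to line. Note that $B\ge1$ and $\rho\ge B/m$.

**First stage.** This is the usual fast-rate argument for log-loss [24], which applies because of (7). For $u=\log(P/q_V)$, inequalities (8) and (9) give $\mathbb E_Pu^2\le3M\Delta(\pi)$. Apply Bernstein's inequality and a union bound on the net, then pass to all of $\Pi$. With probability at least $1-\delta/2$,

$$|\hat{\mathbb E}u-\Delta(\pi)|\le\tfrac13\Delta(\pi)+CM(N_\Pi+t)/m\quad\text{for all }\pi\in\Pi .$$

Hence $\Delta(\hat\pi)\le2\inf_\Pi\Delta+CM(N_\Pi+t)/m$. Put $e=\widehat{\mathcal W}^{1/2}-(\mathcal W^*)^{1/2}$ and $\zeta^2=\mathbb E_Pe^2$. By (5), $\zeta^2\le C\rho$.

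**Second stage.** Condition on the first sample. Let $d_h=L(h(R),Y)-L(h^*(R),Y)$ and $\sigma_h^2=\mathbb E_P[\mathcal W^*d_h^2]\le1$. Since $\widehat{\mathcal W}-\mathcal W^*=2e\sqrt{\mathcal W^*}+e^2$ and $|d_h|\le1$,

$$
\big|\mathbb E_P[(\widehat{\mathcal W}-\mathcal W^*)d_h]\big|\le2\zeta\sigma_h+\zeta^2,\qquad \mathbb E_P[\widehat{\mathcal W}^2d_h^2]\le2B(\sigma_h^2+\zeta^2).
$$

Bernstein's inequality on the second net gives, with probability at least $1-\delta/2$,

$$(\mathbb E_P-\hat{\mathbb E})[\widehat{\mathcal W}d_h]\le C(\sigma_h\sqrt\rho+\rho)\quad\text{for all }h\in\mathcal H .$$

Because $\hat{\mathbb E}[\widehat{\mathcal W}d_{\hat h}]\le1/m$, the excess risk $\varepsilon=\mathbb E_P[\mathcal W^*d_{\hat h}]$ satisfies

$$\varepsilon\le C(\sigma_{\hat h}\sqrt\rho+\rho).$$

Using $\sigma_{\hat h}\le1$ and $\varepsilon\le1$ gives $\varepsilon\le C\sqrt\rho$.

For squared loss, either assumption on $\mathcal H$ gives $\varepsilon\ge\mathbb E_P[\mathcal W^*(\hat h-h^*)^2]$. Also $|d_h|\le2|h-h^*|$. So $\sigma_{\hat h}^2\le4\varepsilon$, and $\varepsilon\le C\rho$ follows. $\square$

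### A.5 Proof of Theorem 3

Put $a=\alpha^{-k}\ge2$ and $\eta=a^{-8}/50$. The margins on $Pa(S)$, for $S\in\mathcal C(V)$, have at most $na$ cells in total, each of probability at least $1/a$. By Chernoff's bound, with probability at least $1-\delta$ every such cell has empirical frequency within a factor $1\pm\eta$ of its probability. We work on this event.

A minimizer exists by compactness. The problem separates over the C-components of $V$, so fix one of them, $S_0$. Let $\pi$ agree with the minimizer on steps inside $S_0$ and with $\pi^*$ elsewhere. All nodes below are subsets of $S_0$.

Every cell of $Pa(S_0)$ is observed, so $q_{S_0}>0$. Every step lies in some tree, so all tables of $\pi$ are positive. Let

$$\beta=1-\sum_vq_V(v)\ge0$$

be the missing mass. We construct a coherent predictor within distance $O(\beta)$ of $\pi$, and show that it has smaller empirical risk unless $\beta=0$.

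**Step 1: $q$ is close to $Q$.** Let $u=\log(Q[S_0]/q_{S_0})$ and $\Delta=\mathbb E_Pu$. Optimality gives $\hat{\mathbb E}u\le0$. By (8) and (9),

$$\Delta\le\eta\,\mathbb E_P|u|\le\eta(\Delta+\sqrt{2\Delta}).$$

Thus $\Delta\le8\eta^2$. Since $\Delta=\mathbb E_P\varphi(u)+\beta$, also $\beta\le8\eta^2$.

Take $\nu$ uniform and apply (10) along a path to a node $F$. The first overlap factor is at most $a$. Each later factor is at most $\alpha^{-|A_{l-1}\setminus S_l|}$, and these sets are disjoint subsets of $S_0$. Hence $\Delta_F\le a^2\Delta$.

Each cell of $Pa(F)$ has $\mathbb Q_F$-probability at least $1/a$. So (9) gives $\varphi(\log(Q[F]/q_F))\le8a^3\eta^2$ at every point. By (8),

$$|q_F/Q[F]-1|\le10a^2\eta,\qquad\text{and in particular}\quad q_F\ge\alpha^{2|F|}.\tag{11}$$

**Step 2: $\beta$ bounds the failure of (2).** For covered $A$, let $b_A$ be the maximum of $1-\sum_{v_A}q_A$ over the values of the other variables. Then $b_{S\setminus s}\le b_S$ for each step. Telescoping gives

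$$
1-\sum_{v_A}q_A=\sum_{i\in A}\ \sum_{v_{A^{<i}}}e_{A,i},\qquad e_{A,i}=q_{A^{<i}}-\sum_{v_i}q_{A^{\le i}}\ge0.\tag{12}
$$

If $i\in F\in\mathcal C(A)$, then $e_{A,i}=q_{(A\setminus F)^{<i}}\,e_{F,i}$.

For $A\subseteq S_0$, keep in (12) only the terms with $i\in F$ and one fixed value of $v_{A\setminus F}$. By (11), this yields

$$b_F\le\alpha^{-2|A\setminus F|}\,b_A .$$

For $A=V$ and $F=S_0$, we have $q_{(V\setminus S_0)^{<i}}=Q[(V\setminus S_0)^{<i}]\ge P(v_{V^{<i}})$. So $\beta\ge\sum_{i\in S_0}\mathbb E_Pe_{S_0,i}$. The function $e_{S_0,i}$ depends only on the variables in $S_0^{<i}\cup(Pa(S_0)\setminus S_0)$, and each joint value of these has probability at least $1/a$. Hence $b_{S_0}\le a\beta$.

Following a path gives $b_S\le a^3\beta$ for every node. Therefore every step satisfies

$$0\le q_{S\setminus s}-\sum_{v_s}q_S\le b_S\le\sigma,\qquad\text{where }\sigma=a^3\beta.\tag{13}$$

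The middle inequality follows by summing the nonnegative difference over $v_{S\setminus s}$ and using (7).

**Step 3: rounding to a coherent predictor.** Name one value of each variable $0$, and let $E_sf=\mathbf 1[v_s=0]\sum_{v_s}f$. These operators commute. For a node $S$ with sink set $H$, define by induction on $|S|$

$$
Q'[S]=\prod_{s\in H}(I-E_s)\,q_S+\sum_{\emptyset\ne J\subseteq H}(-1)^{|J|+1}\,\mathbf 1[v_J=0]\,Q'[S\setminus J].
$$

Extend $Q'$ multiplicatively over C-components. The sets $S\setminus J$ are covered because the scheme is full.

Sum this expression over $v_s$, for $s\in H$. The first term vanishes. By induction, the terms for $J$ and $J\cup\{s\}$ cancel whenever $J\neq\emptyset$ and $s\notin J$. Only $J=\{s\}$ remains, and it gives $Q'[S\setminus s]$. So $Q'$ satisfies (2). Also $Q'[S]=q_S$ wherever no sink equals $0$.

Let $r=1/\alpha$ and $\epsilon_j=\sigma((r+2)^j-1)$. This sequence is superadditive, and $\epsilon_k\le a^5\beta\le1$ because $r+2\le r^2$. We claim that

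$$|Q'[S]-q_S|\le\epsilon_j\quad\text{wherever }v_S\text{ has exactly }j\text{ zeros}.$$

Use induction on $j$, for all nodes simultaneously. The claim is clear if no sink is zero. If a sink $s$ has $v_s=0$, then

$$
(Q'[S]-q_S)(v)=\big(Q'[S\setminus s]-q_{S\setminus s}\big)+\Big(q_{S\setminus s}-\sum_{v'_s}q_S\Big)-\sum_{v_s'\ne0}(Q'[S]-q_S).
$$

In the first term, the C-components of $S\setminus s$ contain $j-1$ zeros in total, and their factors $q_F$ lie in $[0,1]$. Its absolute value is therefore at most $e^{\epsilon_{j-1}}-1\le2\epsilon_{j-1}$. The second term is at most $\sigma$ by (13). The third is at most $(r-1)\epsilon_{j-1}$ in absolute value. The total is at most $\epsilon_j$, which proves the claim.

Since $Q[S]\ge1/a$, the claim and (11) give

$$|Q'[S]-q_S|/Q[S]\le a^6\beta,\qquad |Q'[S]/Q[S]-1|\le11a^2\eta.\tag{14}$$

So $Q'$ is positive, and the tables $Q'[S]/Q'[S\setminus s]$ form a coherent predictor on $S_0$.

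**Step 4: comparing empirical risks.** Put $d=(Q'[S_0]-q_{S_0})/Q[S_0]$. The equality case of (7) gives $\mathbb E_P[Q'[S_0]/Q[S_0]]=1$, so $\mathbb E_Pd=\beta$. With $\hat P$ the empirical distribution, let

$$\omega=\frac{\hat P(v_{Pa(S_0)})}{P(v_{Pa(S_0)})}\cdot\frac{Q[S_0]}{Q'[S_0]} .$$

By (14), $|d|\le a^6\beta$ and $|\omega-1|\le24a^2\eta$. Optimality and the inequality $\log x\ge1-1/x$ now give

$$
0\ \ge\ \hat{\mathbb E}\log\frac{Q'[S_0]}{q_{S_0}}\ \ge\ \mathbb E_P[d\,\omega]\ \ge\ \beta(1-24a^8\eta)\ \ge\ \beta/2 .
$$

Hence $\beta=0$. By (13), the two sides of $q_S\le\pi_{S,s}q_{S\setminus s}$ have the same sum over $v_s$, so they are equal. The minimizer is coherent on every C-component, and the certificate of Section 4.2 applies. $\square$

### A.6 Proof of Theorem 4

Let $\theta$ collect the parameters in (6). The C-factors of a linear Gaussian model are Gaussian conditional densities, so $\pi^*$ corresponds to some $\theta^*$. The population risk is finite and convex, and by Lemma 1(c) it is uniquely minimized at $\theta^*$. Empirical minimizers therefore exist with probability tending to one and converge to $\theta^*$ [25, Theorem 2.7].

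Call the following coordinates *free*:

- the whole block of $(S,s)$, when $s$ is the only sink of $S$;
- the entry of $b$ multiplying $v_{s'}$ in the block of $(S,s)$, when the sinks of $S$ are exactly $s'<s$.

Let $\mathcal U$ be the subspace on which all free coordinates vanish.

**Step 1: free coordinates near those of $\theta^*$ extend continuously to a coherent parameter.** Use induction on $|S|$. Let $H$ be the sink set of $S$ and $A=S\setminus H$. If $|H|=1$, the only block of $S$ is free and there is nothing to impose.

Suppose $|H|\ge2$. For $J\subsetneq H$, the ratio $q_{A\cup J}/q_A$ is already defined. It is a Gaussian density in $v_J$, with constant covariance and with mean affine in $v_{Pa(S)\setminus H}$. By coherence on smaller nodes, these densities are consistent under marginalization. They determine the means and variances of $v_H$, and all its covariances if $|H|\ge3$.

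If $H=\{s',s\}$, the free coordinate determines the correlation $\varrho$ through

$$b_{s'}=\frac{\varrho}{\tau\sqrt{1-\varrho^2}},\tag{15}$$

where $\tau^2$ is the variance of $v_{s'}$. The right side is a diffeomorphism from $(-1,1)$ to $\mathbb R$.

Near $\theta^*$, the resulting covariance matrix is positive definite. Let the $\pi_{S,s}$, for $s\in H$, be the full conditionals of this Gaussian law. Its margins are the prescribed ones, so all steps at $S$ tie. The construction is continuous, and it returns $\theta^*$ from the free coordinates of $\theta^*$.

**Step 2: the risk grows linearly along $\mathcal U$.** For a direction $\xi$, let $z_{S,s}$ be the derivative of $-\log\pi_{S,s}$ at $\theta^*$ along $\xi$. It is a polynomial of degree at most two, with mean zero under $\pi^*_{S,s}$. Lemma 1, with Gaussian $\nu$, gives

$$\psi(\xi):=\mathbb E_P\max_T\nabla\ell_T(\theta^*)\cdot\xi=\mathbb E_Pz_V\ge0 .$$

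Suppose $\psi(\xi)=0$ for some nonzero $\xi\in\mathcal U$. Take a minimal node $S$ on which $\xi$ has a nonzero block. It has at least two sinks, since otherwise its block would be free. By minimality and Lemma 1(c), $z_{S,s}=z_S$ for all $s\in H$.

Let $s=\max H$ and move only $\pi_{S,s}$ along $\xi$. The Gaussian law $\pi_{S,s}Q[S\setminus s]/Q[A]$ of $v_H$ then has score $-z_S$. For each $s'\in H$ we have $\int z_S\,\pi^*_{S,s'}d\mu_{s'}=0$, so the marginal law of $v_{H\setminus s'}$ has derivative zero.

All means and variances of $v_H$ thus have derivative zero. So do all covariances: directly if $|H|\ge3$, and by (15) and $\xi\in\mathcal U$ if $|H|=2$. Hence $z_S=0$. The scores of the parameters in (6) are linearly independent, so every block of $\xi$ at $S$ is zero. This is a contradiction.

By compactness, there is $c_0>0$ with $\psi(\xi)\ge c_0\|\xi\|$ on $\mathcal U$.

**Step 3: conclusion.** Let $\hat\theta$ be an empirical minimizer, and let $\theta'$ be the coherent parameter from Step 1 with the same free coordinates. Then $\theta'\to\theta^*$ in probability and $\hat\theta-\theta'\in\mathcal U$. All trees tie at $\theta'$ and each $\ell_T$ is convex, so

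$$
0\ \ge\ \hat{\mathbb E}\ell(\hat\theta)-\hat{\mathbb E}\ell(\theta')\ \ge\ \hat{\mathbb E}\max_T\nabla\ell_T(\theta')\cdot(\hat\theta-\theta')\ \ge\ (c_0-o_p(1))\,\|\hat\theta-\theta'\| .
$$

The last inequality is the uniform law of large numbers, applied over unit directions and a compact neighbourhood of $\theta^*$. It applies because the integrand is continuous in both and is dominated by a quadratic in $v$.

Thus $\hat\theta=\theta'$ with probability tending to one. The factors of any Gaussian member of $\mathcal N(G)$ are obtained from it by marginalizing, conditioning and multiplying conditionals, so its coherent predictor has the form (6). The certificate of Section 4.2 completes the proof. $\square$
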